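\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title{A sharp depth threshold for the convergence of gradient descent\\ in the training of artificial neural networks with smooth\\ activations for constant target functions}
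\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If an artificial neural network (ANN) with the rectifier activation is trained on a constant target function by gradient descent with a small learning rate, then its parameters stay bounded and its risk tends to zero. The known proofs rest on the homogeneity of the rectifier. In this article we ask whether the result survives when the rectifier is replaced by one of its smooth approximations. The answer depends on the number $D$ of hidden layers and on the exponent $p$ for which the activation function decays like $\exp(-c\abs{z}^p)$ as $z\to-\infty$. If $pD\le2$, then gradient descent with a small constant learning rate converges to a global minimum from every initial value. If $pD>2$, then the parameters diverge to infinity for an open set of initial values. Thus, for all widths and input dimensions, convergence from every initial value holds for softplus and SiLU with one or two hidden layers but no more, for GELU with one hidden layer but no more, and for the usual tanh approximation of GELU at no depth. For the logistic function and the hyperbolic tangent it holds at every depth. The main tool is a \L ojasiewicz inequality for the risk function on the whole parameter space, with a single exponent and a constant of controlled growth.
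\end{abstract}

\tableofcontents

\section{Introduction}

There are few supervised learning problems for which gradient descent (GD) is known to succeed in the training of artificial neural networks (ANNs) of every width and from every initial value. Learning a constant is one of them. Cheridito, Jentzen, Riekert, and Rossmannek \cite{CJRR} proved for ANNs with one hidden layer and the rectifier activation $z\mapsto\max\{z,0\}$ that GD with a small learning rate has bounded parameters and that its risk tends to zero. Their proof uses a coercive quadratic Lyapunov function, which exists because the rectifier is homogeneous. In order to define the gradient of the risk, they approximate the rectifier by the softplus functions
\begin{equation}\label{eq:softplus}
\sigma_r(z)=r^{-1}\ln(1+r^{-1}e^{rz}),\qquad r\in[1,\infty),
\end{equation}
and let $r\to\infty$ before the training starts. In this article we ask what happens if $r$ stays finite: \emph{does GD still converge if one trains the smooth ANNs themselves?}

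We briefly review what is known. For extensions of \cite{CJRR} to stochastic GD and to rectified ANNs of arbitrary depth we refer to \cite{JR} and \cite{HJPRS}; there, too, the parameters stay bounded. For analytic or definable objective functions, gradient methods converge \emph{provided that} they stay bounded; we refer, e.g., to \cite{AMA,DK,Kurdyka,Loj}, and to \cite{Josz} for the passage from bounded gradient flow (GF) trajectories to GD. Boundedness of GF is verified in \cite{JoszLi} for linear networks and for chains of single logistic neurons with one data point and no biases. For divergence results we refer, e.g., to \cite{GJL,KGDJ}. The work closest to our question is that of Kranz, Gallon, Dereich, and Jentzen \cite{KGDJ}. For the common smooth activations they show that GF either converges or diverges to infinity, and that it diverges for polynomial targets of degree at least two if the ANN is large and the initial risk is small. In their situation the risk has no global minimum. For constant targets global minima do exist, and none of these results decides between the two alternatives.

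It turns out that both alternatives occur, and that the depth of the ANN and the left tail of the activation function decide between them.

\begin{theorem}\label{thm:intro}
Let $d,D,H_1,\dots,H_D\in\N$, $\alpha\in\R$, $r\in[1,\infty)$, let $\Phi$ be the standard normal distribution function, let $\sigma\colon\R\to\R$ and $p\in\N$ be given by one of the lines
\begin{equation}\label{eq:list}
\begin{aligned}
\sigma(z)&=\sigma_r(z), & p&=1 &&\text{(softplus)},\\
\sigma(z)&=z(1+e^{-z})^{-1}, & p&=1 &&\text{(SiLU)},\\
\sigma(z)&=z\Phi(z), & p&=2 &&\text{(GELU)},\\
\sigma(z)&=\tfrac z2\bigl[1+\tanh\bigl(\sqrt{2/\pi}\,(z+0.044715z^3)\bigr)\bigr], & p&=3 &&\text{(tanh-GELU)},
\end{aligned}
\end{equation}
let $\cN^\theta\colon\R^d\to\R$, $\theta\in\R^\fd$, be the realization functions of the fully-connected feedforward ANN with activation function $\sigma$, with $D$ hidden layers of widths $H_1,\dots,H_D$, and with an affine output layer (see Setting~\ref{set:main}), let $\cL(\theta)=\int_{[0,1]^d}(\cN^\theta(x)-\alpha)^2\dd x$, and for $\gamma\in(0,\infty)$, $\Theta_0\in\R^\fd$ consider the sequence $\Theta_{n+1}=\Theta_n-\gamma\nabla\cL(\Theta_n)$, $n\in\N_0$. Then
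\begin{enumerate}[(i)]
\item if $pD\le2$, then for every $\rho\in(0,\infty)$ there exists $B\in(0,\infty)$ such that for all $\gamma\in(0,B^{-1}]$ and all $\Theta_0$ with $\norm{\Theta_0}\le\rho$ it holds that $(\Theta_n)_{n\in\N_0}$ converges to a zero of $\cL$ and
\begin{equation}\label{eq:conv}
\sum_{n=0}^\infty\norm{\Theta_{n+1}-\Theta_n}\le B,\qquad \sup_{n\in\N_0}\bigl[\gamma(n+1)\cL(\Theta_n)\bigr]\le B,
\end{equation}
\item if $pD>2$, then there exists a non-empty open set $\mathcal U\subseteq\R^\fd$ such that for all $\gamma\in(0,\frac12]$, $\Theta_0\in\mathcal U$ it holds that $\lim_{n\to\infty}\cL(\Theta_n)=0$ and $\lim_{n\to\infty}\norm{\Theta_n}=\infty$.
\end{enumerate}
\end{theorem}

Item (i) follows from Theorem~\ref{thm:gd} and item (ii) from Theorem~\ref{thm:div}. These theorems concern general classes of activation functions, and Proposition~\ref{prop:examples} verifies their hypotheses. Corollaries~\ref{cor:gf} and~\ref{cor:gfdiv} give the same dichotomy for GF. For the logistic function, $\tanh$, $\Phi$, $\arctan$, and the algebraic approximation $z\mapsto\frac12(z+\sqrt{z^2+1})$ of the rectifier, the conclusion of item (i) holds at every depth (Corollary~\ref{cor:alldepths}).

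Some comments on the statement are in order. The case $d=D=1$, $\sigma=\sigma_r$ answers the question above affirmatively and gives, in addition, convergence of the parameters. On the other hand, the boundedness of deep rectified ANNs from \cite{HJPRS} is lost for every finite $r$ as soon as there are three hidden layers. The last two functions in \eqref{eq:list} were proposed in \cite{HG}, the second as a numerical substitute for the first. For one hidden layer they lie on different sides of the threshold. In contrast to \cite{CJRR}, our bound on the learning rate is not explicit, and it depends on $\sigma$ and on the architecture. Item (ii) implies divergence with positive probability under every non-degenerate Gaussian initialization, but we do not claim that this probability is large.

We next describe the proof. One part of the Lyapunov function of \cite{CJRR} involves only the output layer, and this part works for every activation function. It does not control the hidden layers, but along GF it gives $\int_0^\infty\cL(\Theta_t)\dd t<\infty$. Moreover, the Cauchy--Schwarz inequality yields
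\begin{equation}\label{eq:idea}
\Bigl(\int_{t_1}^{t_2}\norm{\nabla\cL(\Theta_t)}\dd t\Bigr)^2\le\Bigl(\int_{t_1}^{t_2}\cL(\Theta_t)\dd t\Bigr)\ln\frac{\cL(\Theta_{t_1})}{\cL(\Theta_{t_2})}.
\end{equation}
Hence along a divergent trajectory the risk has to decay faster than every Gaussian function of $\norm{\Theta_t}$. The main work is to show that so small a risk traps the trajectory. For this we prove in Theorem~\ref{thm:loj} that there exist $\beta\in(0,1)$, $C\in(0,\infty)$ with
\begin{equation}\label{eq:lojintro}
\cL(\theta)^{1-\beta}\le\exp\bigl(C(1+\norm{\theta}^{pD})\bigr)\norm{\nabla\cL(\theta)}\qquad\text{for all }\theta\in\R^\fd.
\end{equation}
Comparing the exponent $pD$ in \eqref{eq:lojintro} with the exponent $2$ in \eqref{eq:idea} gives the threshold. Global \L ojasiewicz inequalities for classes of non-polynomial functions go back to \cite{Tougeron,Loi}. Here we need the precise order of growth of the constant, and we need it for a function defined by an integral. We do not assume that $\cL$ is definable in an o-minimal structure. The proof of item (ii) is elementary. It constructs a region in which the ANN reduces its risk by pushing the last hidden layer ever further into the tail of $\sigma$, while the output weights hardly move.

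The article is organized as follows. Section~\ref{sec:setting} contains the framework and the hypotheses on the activation functions. In Section~\ref{sec:loj} we prove \eqref{eq:lojintro}. Section~\ref{sec:conv} treats convergence and Section~\ref{sec:div} treats divergence. In Section~\ref{sec:apriori} we add an a priori bound which is valid for every smooth activation function.

\section{Properties of the risk functions and the activation functions}\label{sec:setting}

In this section we fix the notation, recall the facts from tame geometry which we use, and introduce two conditions on the activation function. The first leads to convergence and the second to divergence.

\subsection{Mathematical description of ANNs with smooth activations}

\begin{setting}\label{set:main}
Let $d,D,H_1,\dots,H_D\in\N$, $H_0=d$, $\alpha\in\R$, $\sigma\in C^2(\R,\R)$, $Q=[0,1]^d$, $\fd=H_D+1+\sum_{\ell=1}^DH_\ell(H_{\ell-1}+1)$, let $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ be the Euclidean norm and scalar product, write every $\theta\in\R^\fd$ as $\theta=(W^1,b^1,\dots,W^D,b^D,v,c)$ with $W^\ell\in\R^{H_\ell\times H_{\ell-1}}$, $b^\ell\in\R^{H_\ell}$, $v\in\R^{H_D}$, $c\in\R$, for $\theta,\xi\in\R^\fd$, $x\in\R^d$, $\ell\in\{2,\dots,D\}$ let
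\[
z^1(\theta,x)=W^1x+b^1,\quad z^\ell(\theta,x)=W^\ell\sigma(z^{\ell-1}(\theta,x))+b^\ell,\quad \cN^\theta(x)=c+\langle v,\sigma(z^D(\theta,x))\rangle,
\]
where $\sigma$ acts componentwise, let $f_\theta(x)=\cN^\theta(x)-\alpha$ and $g_{\theta,\xi}(x)=\langle\nabla_\theta f_\theta(x),\xi\rangle$, and let
\[
\cL(\theta)=\int_Qf_\theta(x)^2\dd x\qquad\text{and}\qquad V(\theta)=\norm{v}^2+(c-\alpha)^2.
\]
\end{setting}

We call the numbers $z^\ell_j(\theta,x)$ the \emph{pre-activations} at $(\theta,x)$. A \emph{GD process} with learning rate $\gamma$ is a sequence with $\Theta_{n+1}=\Theta_n-\gamma\nabla\cL(\Theta_n)$, and a \emph{GF process} is a solution of $\frac{\mathrm d}{\mathrm dt}\Theta_t=-\nabla\cL(\Theta_t)$. Up to an additive constant, $V$ is the function $\mathcal V_1$ of \cite[Subsection 2.5]{CJRR}, and the next lemma repeats the computation made there.

\begin{lemma}\label{lem:lyap}
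Assume Setting~\ref{set:main}. Then
\begin{enumerate}[(i)]
\item it holds for all $\theta,\xi\in\R^\fd$ that $f_\theta=g_{\theta,\nabla V(\theta)/2}$ and $\langle\nabla\cL(\theta),\xi\rangle=2\int_Qf_\theta\,g_{\theta,\xi}\dd x$,
\item it holds for all $\theta\in\R^\fd$ that $\langle\nabla V(\theta),\nabla\cL(\theta)\rangle=4\cL(\theta)$, and
\item every GF process exists for all $t\ge0$ and satisfies $4t\cL(\Theta_t)\le V(\Theta_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
The function $f_\theta$ is linear in $(v,c-\alpha)$. This and the chain rule give item (i), which implies item (ii). Along a GF process we have $\frac{\mathrm d}{\mathrm dt}\cL(\Theta_t)=-\norm{\nabla\cL(\Theta_t)}^2$. Hence $\norm{\Theta_t-\Theta_0}^2\le t\cL(\Theta_0)$, which gives global existence, and $4t\cL(\Theta_t)\le4\int_0^t\cL(\Theta_u)\dd u=V(\Theta_0)-V(\Theta_t)$.
\end{proof}

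\subsection{Tools from tame geometry}

We refer to \cite{vdDM} for o-minimal structures. The \emph{globally subanalytic} sets form the o-minimal structure generated by the restrictions of real analytic functions to compact boxes. In every o-minimal structure on the real field, sets given by first-order formulas in definable sets are definable, definable subsets of $\R$ are finite unions of points and intervals, definable families of non-empty sets admit definable selections, and definable functions on a half-line $[a,\infty)$ are eventually $C^1$ and monotone.

We call a collection of sets \emph{uniformly subanalytic} if all its members are fibres $\{y\colon(a,y)\in A\}$ of one globally subanalytic set $A$. Nothing is required of the way in which $a$ depends on the member. Functions are identified with their graphs. Applying one fixed first-order formula to members of uniformly subanalytic collections and to real parameters yields again such a collection. We use the following two classical results.

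\begin{itemize}
\item \emph{Curve selection} \cite{Hironaka}. If $A\subseteq\R^k$ is globally subanalytic and $y\in\overline A$, then there is a real analytic map $\varphi\colon(-1,1)\to\R^k$ with $\varphi(0)=y$ and $\varphi((0,1))\subseteq A$.
\item \emph{Preparation} \cite{LR,vdDS}, stated fibre by fibre. For every uniformly subanalytic collection of functions $F\colon(0,1]\to(0,\infty)$ there is $K\in\N$ with the following property. For each member $F$, the set $(0,1]$ is, up to finitely many points, a union of at most $K$ open intervals $J$, and for each $J$ there are $A>0$, $t_0\in\R\setminus J$, $\lambda\in[-K,K]$ with $\frac12F(t)\le A\abs{t-t_0}^\lambda\le2F(t)$ for all $t\in J$.
\end{itemize}

\begin{lemma}\label{lem:prep}
For every uniformly subanalytic collection of functions $F\colon(0,1]\to(0,\infty)$ there exists $K\in\N$ such that
\begin{enumerate}[(i)]
\item every member satisfies $\sup_IF\le2^{K+2}\inf_IF$ on some compact interval $I$ of length at least $(3K)^{-1}$ and
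\item every non-decreasing member satisfies $\inf_{t\in(0,1]}t^{-K}F(t)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:prep}]
Take $K$ from the preparation theorem. One of the intervals $J$ has length at least $K^{-1}$, and on its middle third $\abs{t-t_0}$ varies by a factor of at most $2$. This gives item (i). The interval $J$ with left endpoint $0$ shows that $\liminf_{t\searrow0}t^{-K}F(t)>0$, which gives item (ii).
\end{proof}

\subsection{Orders and tails of activation functions}

\begin{definition}\label{def:order}
Let $p>0$ be rational. An open interval is \emph{$p$-short} if, for some $Z\ge1$, it is contained in $[-Z,Z]$ and has length at most $Z^{1-p}$. A function $\sigma\colon\R\to\R$ has \emph{order at most $p$} if it is real analytic, has a bounded derivative, is definable in an o-minimal structure which contains the globally subanalytic sets, and if its restrictions to the $p$-short intervals form a uniformly subanalytic collection.
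\end{definition}

\begin{definition}\label{def:tail}
Let $p\in[1,\infty)$. A function $\sigma\in C^2(\R,\R)$ is a \emph{smooth rectifier with tail exponent at least $p$} if $\lim_{z\to\infty}\sigma'(z)=1$, $\lim_{z\to\infty}\sigma''(z)=\lim_{z\to-\infty}\sigma(z)=0$, and if there is $a>0$ such that for all sufficiently negative $z$ it holds that
\begin{equation}\label{eq:tail}
\sigma'(z)\ne0\qquad\text{and}\qquad\sigma''(z)/\sigma'(z)\ge a\abs{z}^{p-1}.
\end{equation}
\end{definition}

\begin{prop}\label{prop:examples}
\begin{enumerate}[(i)]
\item In each line of \eqref{eq:list}, the function $\sigma$ has order at most $p$ and is a smooth rectifier with tail exponent at least $p$.
\item The logistic function and $\tanh$ have order at most $1$, and $\Phi$ has order at most $2$.
\item The functions $\arctan$ and $z\mapsto\frac12(z+\sqrt{z^2+1})$ have order at most $p$ for every rational $p>0$.
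\end{enumerate}
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:examples}]
All these functions are analytic and have bounded derivatives. They are definable in the Pfaffian closure of the globally subanalytic sets, which is o-minimal and defines $\exp$ and $\Phi$; see \cite{Speissegger}. The functions in item (iii) are themselves globally subanalytic, which proves that item.

Now let $p\in\{1,2,3\}$, let $J$ be $p$-short, fix $z_0\in J$, and write the points of $J$ as $z=z_0+u$. Below, $z_0$, the endpoints of $J$, and all function values at $z_0$ are treated as real parameters. If $\omega$ is a fixed polynomial of degree at most $p$, then $\omega(z)-\omega(z_0)$ is bounded independently of $J$. Hence the functions $e^{\omega(z)}=e^{\omega(z_0)}e^{\omega(z)-\omega(z_0)}$, $z\in J$, are uniformly subanalytic. This covers the logistic function and $\tanh$, as well as SiLU and tanh-GELU, which have the form $z(1+e^{-\omega(z)})^{-1}$ with $\deg\omega=p$. For the remaining functions we use the identities
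\begin{align*}
\sigma_r(z)&=\sigma_r(z_0)+r^{-1}\ln\bigl(1+\sigma_r'(z_0)(e^{ru}-1)\bigr),\\
\Phi(z)&=\Phi(z_0)+\Phi'(z_0)\,u\int_0^1\exp\bigl(-z_0ut-\tfrac12u^2t^2\bigr)\dd t.
\end{align*}
For $p=1$ the logarithm is an analytic function of $(\sigma_r'(z_0),u)\in[0,1]\times[-1,1]$. For $p=2$ the integral is an analytic function of $(z_0u,u)\in[-1,1]^2$. This proves all claims about orders.

The three limits in Definition~\ref{def:tail} are immediate. As $z\to-\infty$, the quotient $\sigma''(z)/\sigma'(z)$ equals $r(1-\sigma_r'(z))\to r$ for softplus, equals $(2-z^2)\Phi'(z)/(\Phi(z)+z\Phi'(z))\sim\abs{z}$ for GELU, and is asymptotic to $\omega'(z)$ for SiLU and tanh-GELU. This gives \eqref{eq:tail}.
\end{proof}

\section{A global \L ojasiewicz inequality for the risk functions}\label{sec:loj}

In this section we prove Theorem~\ref{thm:loj}. To avoid the integral in $\cL$, we measure $f_\theta$ by its supremum over a very small cube. Lemma~\ref{lem:bernstein} compares this supremum with norms on all of $Q$. Lemma~\ref{lem:direction} shows that, if $f_\theta$ is small, then $f_\theta$ is close to $g_{\theta,\xi}$ for a short vector $\xi$. On a fixed ball of parameters both facts follow from curve selection. The growth of the constants with the radius is then supplied by Proposition~\ref{prop:growth}, which is the key step.

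\begin{setting}\label{set:order}
Assume Setting~\ref{set:main}, let $p>0$ be rational, assume that $\sigma$ has order at most $p$, let $q=1$ if $\sigma$ is bounded and $q=D$ otherwise, let $s=pq$, for $R\ge1$, $g\in C^1(\R^d,\R)$ let
\[
Q_R=[0,R^{-D-s}]^d,\qquad\abs{g}_R=\sup_{x\in Q_R}\abs{g(x)},\qquad\norm{g}_{C^1}=\sup_{x\in Q}\bigl(\abs{g(x)}+\norm{\nabla g(x)}\bigr),
\]
let $P=\{(R,\theta,x)\in[1,\infty)\times\R^\fd\times Q\colon\norm{\theta}\le R\}$, for $k\in\N$ let $\cO_k$ be the set of all unions of at most $k$ intervals which are $p$-short, and for $O\in\cO_k$ let $P(O)$ be the set of all $(R,\theta,x)\in P$ such that for every $x'\in Q_R\cup\{x\}$ all pre-activations at $(\theta,x')$ lie in $O$.
\end{setting}

In this section ``definable'' refers to the structure from Definition~\ref{def:order}.

\subsection{A growth principle for local quantities}

Since $\sigma'$ is bounded, induction over the layers gives $C_0>0$ such that for all $(R,\theta,x)\in P$, $x'\in Q_R$, and all $\ell,j$ it holds that
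\begin{equation}\label{eq:pre}
\abs{z^\ell_j(\theta,x)}\le C_0R^q,\qquad\abs{z^\ell_j(\theta,x')-z^\ell_j(\theta,0)}\le C_0R^DR^{-D-s}\le C_0R^{q-s}.
\end{equation}
The choice $Z=(C+1)R^q$ in Definition~\ref{def:order} yields the following covering property.
\begin{itemize}
\item[$(*)$] For all $C>0$, $m\in\N$ there is $k\in\N$ such that, for every $R\ge1$, every union of $m$ subintervals of $[-CR^q,CR^q]$ of length at most $CR^{q-s}$ is contained in an element of $\cO_k$.
\end{itemize}

We call a function $h\colon P\to[0,1]$ \emph{local} if it is definable and if for every $k\in\N$ the restrictions $h|_{P(O)}$, $O\in\cO_k$, form a uniformly subanalytic collection. There is a simple criterion. Suppose that $h(R,\theta,x)$ is defined by a first-order formula whose only non-semialgebraic ingredients are the values of $\sigma,\sigma',\sigma''$ at the pre-activations at $(\theta,x')$, $x'\in Q_R\cup\{x\}$. Then $h$ is local. Indeed, the restrictions of $\sigma,\sigma',\sigma''$ to the open sets $O\in\cO_k$ are uniformly subanalytic. Going through the layers one after another, we can describe $P(O)$ by a fixed formula in these restrictions, and on $P(O)$ the formula for $h$ uses only these restrictions.

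\begin{prop}\label{prop:growth}
Assume Setting~\ref{set:order}, let $h\colon P\to[0,1]$ be local, and assume for all $R\ge1$ that $\mu(R):=\inf\{h(R,\theta,x)\colon\norm{\theta}\le R,\ x\in Q\}>0$. Then there exists $C\ge1$ such that for all $R\ge C$ it holds that $\mu(R)\ge\exp(-CR^s)$.
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:growth}]
The function $\mu$ is definable and positive. Hence there is a definable map $R\mapsto(R,\theta(R),x(R))\in P$ with $h(R,\theta(R),x(R))\le2\mu(R)$. Let $\zeta_1(R),\dots,\zeta_m(R)$ be the pre-activations at $(\theta(R),0)$ and at $(\theta(R),x(R))$. These are definable functions of $R$, so $R^{1-q}\zeta_i'(R)$ has a limit in $[-\infty,\infty]$ as $R\to\infty$. The limit is finite, because $\abs{\zeta_i(R)}\le C_0R^q$.

For $\rho\ge1$ let $I_\rho=[\rho,\rho+\rho^{1-s}]\subseteq[\rho,2\rho]$. We have just shown that, as $\rho\to\infty$, the oscillation of each $\zeta_i$ on $I_\rho$ is at most a constant multiple of $\rho^{q-1}\rho^{1-s}=\rho^{q-s}$. Together with \eqref{eq:pre} and $(*)$ this gives $k\in\N$ such that for every large $\rho$ there is $O_\rho\in\cO_k$ with
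\begin{equation}\label{eq:window}
(R,\theta(R),x(R))\in P(O_\rho)\qquad\text{for all }R\in I_\rho.
\end{equation}
Since $h$ is local, the functions
\[
F_\rho(t)=\inf\{h(R,\theta,x)\colon(R,\theta,x)\in P(O_\rho),\ R=\rho+t\rho^{1-s}\},\qquad t\in(0,1],
\]
form a uniformly subanalytic collection. By \eqref{eq:window} we have $\mu(R)\le F_\rho(t)\le2\mu(R)$ for $R=\rho+t\rho^{1-s}$. Item (i) of Lemma~\ref{lem:prep} therefore gives $K\in\N$ such that, for every large $\rho$, the oscillation of $\ln\mu$ is at most $K+3$ on a subinterval of $I_\rho$ of length at least $\rho^{1-s}/(3K)$. As $\mu$ is eventually $C^1$, the mean value theorem gives $C_1>0$ such that the set
\[
\{R\colon\abs{\mu'(R)}\le C_1R^{s-1}\mu(R)\}
\]
meets $I_\rho$ for every large $\rho$. This set is definable and unbounded, so it contains a half-line. Integrating $\mu'/\mu$ along this half-line proves the claim.
\end{proof}

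\subsection{Bernstein type estimates}

For compact families of functions, estimates of the following kind are well known; cf., e.g., \cite{FN}. What matters here is the dependence on $R$.

\begin{lemma}\label{lem:bernstein}
Assume Setting~\ref{set:order}. Then there exists $C\ge1$ such that for all $R\ge C$, $\theta,\xi\in\R^\fd$ with $\norm{\theta}\le R$ it holds that
\[
\norm{g_{\theta,\xi}}_{C^1}\le e^{CR^s}\abs{g_{\theta,\xi}}_R\qquad\text{and}\qquad\abs{f_\theta}_R\le e^{CR^s}\cL(\theta)^{1/2}.
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:bernstein}]
The function
\[
h(R,\theta,x)=\sup\bigl\{t\in[0,1]\colon\ \forall\,\xi\in\R^\fd\colon\ t\bigl(\abs{g_{\theta,\xi}(x)}+\norm{\nabla g_{\theta,\xi}(x)}\bigr)\le\abs{g_{\theta,\xi}}_R\bigr\}
\]
is local by the criterion above. Suppose that $\inf_{\theta,x}h(R,\theta,x)=0$ for some $R\ge1$. The bounded set
\[
A=\bigl\{(\theta,\xi,t)\colon\norm{\theta}\le R,\ \norm{\xi}\le1,\ 0<t\le1,\ \abs{g_{\theta,\xi}}_R<t\norm{g_{\theta,\xi}}_{C^1}\bigr\}
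\]
is globally subanalytic, because $(\theta,\xi,x)\mapsto g_{\theta,\xi}(x)$ is analytic. Its closure contains a point with $t=0$. Curve selection gives an analytic curve $(\theta(\tau),\xi(\tau),t(\tau))$ which lies in $A$ for $\tau>0$ and has $t(0)=0$. The analytic function $(\tau,x)\mapsto g_{\theta(\tau),\xi(\tau)}(x)$ on $(-1,1)\times\R^d$ does not vanish identically. It therefore equals $\tau^nG(\tau,x)$ with $n\in\N_0$, $G$ analytic, and $G(0,\cdot)\not\equiv0$. For $\tau>0$ we have $\abs{G(\tau,\cdot)}_R<t(\tau)\norm{G(\tau,\cdot)}_{C^1}$. Letting $\tau\searrow0$ shows that $G(0,\cdot)$ vanishes on $Q_R$, which contradicts the identity theorem. Hence Proposition~\ref{prop:growth} applies and gives the first estimate.

Let $E=e^{CR^s}$ and $S=\sup_Q\abs{f_\theta}$. The first estimate and item (i) of Lemma~\ref{lem:lyap} give $\norm{\nabla f_\theta}\le ES$ on $Q$. Thus $\abs{f_\theta}\ge S/2$ on a subcube of $Q$ of side length $(2E\sqrt d)^{-1}$, and $\abs{f_\theta}_R\le S\le2(2E\sqrt d)^{d/2}\cL(\theta)^{1/2}$. Increasing $C$ gives the second estimate.
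\end{proof}

\subsection{Short descent directions}

\begin{lemma}\label{lem:direction}
Assume Setting~\ref{set:order} and for $R\ge1$, $\norm{\theta}\le R$ let $\eta(R,\theta)=0$ if $\abs{f_\theta}_R=0$ and
\[
\eta(R,\theta)=\inf_{\xi\in\R^\fd}\Bigl(\norm{\xi}+\frac{\abs{f_\theta-g_{\theta,\xi}}_R}{\abs{f_\theta}_R}\Bigr)
\]
otherwise. Then there exist $K\in\N$, $C\ge1$ such that for all $R\ge C$, $\norm{\theta}\le R$ it holds that $\eta(R,\theta)^K\le e^{CR^s}\abs{f_\theta}_R$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:direction}]
The choice $\xi=0$ shows that $\eta\le1$. Regarded as functions on $P$, both $\eta(R,\theta)$ and $\min\{1,\abs{f_\theta}_R\}$ are local. We first claim that for all $R\ge1$, $t\in(0,1]$ it holds that
\begin{equation}\label{eq:pos}
\inf\bigl(\{1\}\cup\{\abs{f_\theta}_R\colon\norm{\theta}\le R,\ \eta(R,\theta)\ge t\}\bigr)>0.
\end{equation}
We argue as in the classical proof of the gradient inequality by curve selection. The set $\{\theta\colon\norm{\theta}\le R,\ \eta(R,\theta)\ge t\}$ is bounded and globally subanalytic. If \eqref{eq:pos} fails, then there is an analytic curve $\theta(\tau)$ which lies in this set for $\tau>0$ and satisfies $\abs{f_{\theta(0)}}_R=0$. By the identity theorem, $f_{\theta(\tau)}(x)=\tau^nG(\tau,x)$ with $n\ge1$, $G$ analytic, and $\abs{G(0,\cdot)}_R>0$. For $\xi(\tau)=\frac\tau n\theta'(\tau)$ the chain rule gives
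\[
g_{\theta(\tau),\xi(\tau)}=\tfrac\tau n\,\partial_\tau f_{\theta(\tau)}=f_{\theta(\tau)}+\tfrac1n\tau^{n+1}\partial_\tau G(\tau,\cdot).
\]
Hence $\eta(R,\theta(\tau))\to0$ as $\tau\searrow0$. This contradiction proves \eqref{eq:pos}.

Next we find an exponent which does not depend on $R$. By \eqref{eq:pre} and $(*)$ there is $k\in\N$ such that for every $R\ge1$ the sets $B_{R,O}=\{\theta\colon(R,\theta,0)\in P(O)\}$, $O\in\cO_k$, cover the closed ball of radius $R$. They are relatively open in this ball, as $Q_R$ is compact. The functions
\[
(0,1]\ni t\mapsto\inf\bigl(\{1\}\cup\{\abs{f_\theta}_R\colon\theta\in B_{R,O},\ \eta(R,\theta)\ge t\}\bigr),\qquad R\ge1,\ O\in\cO_k,
\]
are uniformly subanalytic and non-decreasing, and they are positive by \eqref{eq:pos}. Item (ii) of Lemma~\ref{lem:prep} gives one $K\in\N$ and constants $c_{R,O}>0$ with $\abs{f_\theta}_R\ge c_{R,O}\,\eta(R,\theta)^K$ on $B_{R,O}$. For each $R$, finitely many of the sets $B_{R,O}$ cover the ball. Therefore Proposition~\ref{prop:growth} applies to the local function
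\[
h(R,\theta,x)=\sup\{t\in[0,1]\colon t\,\eta(R,\theta)^K\le\abs{f_\theta}_R\},
\]
and this proves the lemma.
\end{proof}

\subsection{Lower bounds for gradients of the risk functions}

\begin{theorem}\label{thm:loj}
Assume Setting~\ref{set:order}. Then there exist $\beta\in(0,1)$, $C\ge1$ such that for all $R\ge1$, $\theta\in\R^\fd$ with $\norm{\theta}\le R$ it holds that
\begin{equation}\label{eq:loj}
\cL(\theta)^{1-\beta}\le e^{CR^s}\norm{\nabla\cL(\theta)}.
\end{equation}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:loj}]
Let $K$ be as in Lemma~\ref{lem:direction}, let $C_1$ be the larger of the constants in Lemmas~\ref{lem:bernstein} and~\ref{lem:direction}, and let $\beta=(2K)^{-1}$. Since we may increase $C$ at the end, it suffices to treat $R\ge C_1$. Let $E=\exp(C_1R^s)$. We may assume that $\cL(\theta)>0$, so that $\abs{f_\theta}_R>0$. For $\xi\in\R^\fd$ we have $f_\theta-g_{\theta,\xi}=g_{\theta,\nabla V(\theta)/2-\xi}$. Lemmas~\ref{lem:lyap} and~\ref{lem:bernstein} hence show that
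\begin{align*}
2\cL(\theta)&=\langle\nabla\cL(\theta),\xi\rangle+2\int_Qf_\theta\,(f_\theta-g_{\theta,\xi})\dd x
\le\norm{\xi}\norm{\nabla\cL(\theta)}+2E\cL(\theta)^{1/2}\abs{f_\theta-g_{\theta,\xi}}_R\\
&\le\norm{\xi}\norm{\nabla\cL(\theta)}+2E^2\cL(\theta)\frac{\abs{f_\theta-g_{\theta,\xi}}_R}{\abs{f_\theta}_R}.
\end{align*}
Taking the infimum over $\xi$ gives $2\cL(\theta)\le\eta(R,\theta)\bigl(\norm{\nabla\cL(\theta)}+2E^2\cL(\theta)\bigr)$. Lemmas~\ref{lem:bernstein} and~\ref{lem:direction} give $\eta(R,\theta)\le E^2\cL(\theta)^\beta$, and item (ii) of Lemma~\ref{lem:lyap} gives $2\cL(\theta)\le(R+\abs{\alpha})\norm{\nabla\cL(\theta)}$. Altogether
\[
2\cL(\theta)^{1-\beta}\le E^2\bigl(1+E^2(R+\abs{\alpha})\bigr)\norm{\nabla\cL(\theta)},
\]
which implies \eqref{eq:loj}.
\end{proof}

\section{Convergence analysis for gradient descent and gradient flow processes}\label{sec:conv}

In this section we assume that $s\le2$. We show that a GD process has to spend a fixed amount of the Lyapunov function $V$ each time it doubles its norm. It can therefore do so only a bounded number of times.

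\subsection{Length estimates for gradient descent processes}

\begin{lemma}\label{lem:length}
Assume Setting~\ref{set:order}, assume $s\le2$, let $\beta,C$ be as in Theorem~\ref{thm:loj}, let $\Lambda,R\ge1$, $N\in\N$, $A=(2+2\ln\Lambda+2C/\beta)^{1/2}$, let $\Theta$ be a GD process with learning rate $\gamma>0$ and $\max\{\cL(\Theta_0),V(\Theta_0)\}\le\Lambda$, write $L_n=\cL(\Theta_n)$, $G_n=\norm{\nabla\cL(\Theta_n)}$, and assume for all $n<N$ that
\begin{equation}\label{eq:descent}
\norm{\Theta_n}\le R\qquad\text{and}\qquad\gamma G_n^2\le2(L_n-L_{n+1}).
\end{equation}
Then
\begin{enumerate}[(i)]
\item it holds that $\sum_{n<N}\gamma L_n\le\Lambda/2$ and
\item it holds for all $J\subseteq\{0,\dots,N-1\}$ that $\sum_{n\in J}\gamma G_n\le2/\beta+AR\bigl(\sum_{n\in J}\gamma L_n\bigr)^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:length}]
Expanding the squares in $V$ and using Lemma~\ref{lem:lyap} and \eqref{eq:descent}, we obtain
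\[
V(\Theta_{n+1})-V(\Theta_n)\le-4\gamma L_n+\gamma^2G_n^2\le-2\gamma L_n.
\]
This gives item (i). For item (ii) let $\delta=\exp(-CR^2/\beta)$ and note that $L_0\ge L_1\ge\dots\ge L_N$. If $L_n=0$, then $G_n=0$. If $0<L_n\le\delta$, then \eqref{eq:loj}, \eqref{eq:descent}, and the concavity of $t\mapsto t^\beta$ give the usual estimate (cf.\ \cite{Loj,AMA})
\[
\gamma G_n\le e^{CR^2}L_n^{\beta-1}\gamma G_n^2\le\tfrac2\beta e^{CR^2}(L_n^\beta-L_{n+1}^\beta).
\]
The indices with $L_n\le\delta$ thus contribute at most $\frac2\beta e^{CR^2}\delta^\beta=\frac2\beta$. The indices $n<N$ with $L_n>\delta$, if there are any, form a set $\{0,\dots,m\}$, and
\[
\sum_{n=0}^m\frac{\gamma G_n^2}{L_n}\le2\sum_{n=0}^m\Bigl(1-\frac{L_{n+1}}{L_n}\Bigr)\le2+2\ln\frac{L_0}{L_m}\le2+2\ln\frac\Lambda\delta\le A^2R^2.
\]
By the Cauchy--Schwarz inequality, those of them which lie in $J$ contribute at most $AR(\sum_{n\in J}\gamma L_n)^{1/2}$.
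\end{proof}

\subsection{Convergence of gradient descent processes}

\begin{theorem}\label{thm:gd}
Assume Setting~\ref{set:order}, assume $pq\le2$, and let $\rho\in(0,\infty)$. Then there exists $B\in(0,\infty)$ such that every GD process with learning rate $\gamma\in(0,B^{-1}]$ and $\norm{\Theta_0}\le\rho$ satisfies \eqref{eq:conv} and converges to a zero of $\cL$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Let $\Lambda\ge1$ be an upper bound for $\cL$ and $V$ on the closed ball of radius $\rho$. We use the notation of Lemma~\ref{lem:length}. Let $R_k=2^k(\rho+4+8/\beta)$ for $k\in\N_0$ and fix an integer $K>8A^2\Lambda$. Let $B\ge\Lambda+2/\beta+AR_K\Lambda^{1/2}$ be an upper bound for $\norm{\nabla\cL}$ and for the operator norm of the Hessian of $\cL$ on the closed ball of radius $R_K+1$.

Consider a GD process as in the statement and let $n_k=\inf\{n\colon\norm{\Theta_n}>R_k\}\in\N\cup\{\infty\}$. For $n<n_K$ we have $\norm{\Theta_{n+1}-\Theta_n}\le1$, and Taylor's formula gives $L_{n+1}\le L_n-\frac\gamma2G_n^2$. Hence, for $k\le K$, Lemma~\ref{lem:length} applies with $R=R_k$ and every finite $N\le n_k$.

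Suppose that $n_K<\infty$. For $k\in\{1,\dots,K\}$ let $J_k=\{n\colon n_{k-1}\le n<n_k\}$. Since $\norm{\Theta_{n_{k-1}}}\le R_{k-1}+1$ and $\norm{\Theta_{n_k}}>R_k$, item (ii) of Lemma~\ref{lem:length} shows that
\[
AR_k\Bigl(\sum_{n\in J_k}\gamma L_n\Bigr)^{1/2}\ge\frac{R_k}2-1-\frac2\beta\ge\frac{R_k}4.
\]
Thus $\sum_{n\in J_k}\gamma L_n\ge(16A^2)^{-1}$. The sets $J_k$ are disjoint, so item (i) of Lemma~\ref{lem:length} gives $K\le8A^2\Lambda$. This contradicts the choice of $K$.

Therefore $n_K=\infty$. Lemma~\ref{lem:length} with $R=R_K$ and $N\to\infty$ gives $\sum_{n=0}^\infty\gamma G_n\le B$. As $(L_n)$ is non-increasing, it also gives $\gamma(n+1)L_n\le\Lambda/2$. This proves \eqref{eq:conv}, which implies convergence to a zero of $\cL$.
\end{proof}

\begin{cor}\label{cor:alldepths}
Assume Setting~\ref{set:main} and let $\sigma$ be the logistic function, $\tanh$, $\Phi$, $\arctan$, or $z\mapsto\frac12(z+\sqrt{z^2+1})$. Then the conclusion of Theorem~\ref{thm:gd} holds for every $D\in\N$.
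\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:alldepths}]
By Proposition~\ref{prop:examples}, the first three functions satisfy Setting~\ref{set:order} with $q=1$ and $p\le2$, and the last two satisfy it with $p=2/D$.
\end{proof}

\subsection{Convergence of gradient flow processes}

\begin{cor}\label{cor:gf}
In the situation of Theorem~\ref{thm:gd}, every GF process with $\norm{\Theta_0}\le\rho$ has length at most $B$ and converges to a zero of $\cL$.
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:gf}]
Let $\Theta^\gamma$ be the GD process with learning rate $\gamma$ which starts in $\Theta_0$. Since $\nabla\cL$ is locally Lipschitz continuous, Euler's method converges, that is, $\Theta^\gamma_{\lfloor t/\gamma\rfloor}\to\Theta_t$ as $\gamma\searrow0$ for every $t\ge0$. Hence \eqref{eq:conv} gives $\sum_i\norm{\Theta_{t_{i+1}}-\Theta_{t_i}}\le B$ for all finite sequences $0\le t_0<t_1<\cdots$. So $\Theta_t$ converges, and by item (iii) of Lemma~\ref{lem:lyap} the limit is a zero of $\cL$.
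\end{proof}

\section{Divergence analysis for gradient descent and gradient flow processes}\label{sec:div}

In this section we show that the threshold in Theorem~\ref{thm:gd} is sharp. Throughout, we assume Setting~\ref{set:main} and that $\sigma$ is a smooth rectifier with tail exponent at least $p$, with the constant $a$ from \eqref{eq:tail}.

Let $\psi(y)=\pm\sigma(-y)$, with the sign chosen such that $\psi'(y)<0$ for large $y$. By \eqref{eq:tail}, for large $y$ we have
\begin{equation}\label{eq:psi}
\psi''(y)\ge ay^{p-1}\abs{\psi'(y)}\qquad\text{and}\qquad0<a\psi(y)\le\abs{\psi'(y)}\le Ce^{-ay}
\end{equation}
for some $C>0$. Here the second group of inequalities follows from the first inequality and $\psi(\infty)=0$ by integration. We replace $(W^D,b^D,v)$ by $(-W^D,-b^D,\pm v)$. This is a linear isometry, so it preserves GD and GF processes and their norms. In the new coordinates, which we use for the rest of this section,
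\[
\cN^\theta=c+F,\qquad F=\sum_{j=1}^{H_D}v_j\psi(y_j),
\]
where $y_j=z^D_j(\theta,\cdot)$ is given by the recursion in Setting~\ref{set:main}.

We write $\E$, $\Var$, $\Cov$ for mean, variance, and covariance with respect to the uniform distribution on $Q$, and we let $m=c-\alpha+\E F$. Then $\cL=m^2+\Var F$, and hence
\begin{equation}\label{eq:grad}
\partial_c\cL=2m,\qquad\partial_u\cL=2\Cov(F,\partial_uF)+2m\,\E[\partial_uF]\quad\text{for every coordinate }u\ne c.
\end{equation}
We call the entries of $W^1,b^1,\dots,W^D,b^D$ the \emph{inner} coordinates. For $j\in\{1,\dots,H_D\}$ we single out $D$ of them along a path to the $j$-th neuron of the last hidden layer: $S_j=\{b^1_j\}$ if $D=1$, and $S_j=\{b^1_1,W^2_{11},\dots,W^{D-1}_{11},W^D_{j1}\}$ if $D\ge2$. For $M>0$ let $U_M$ be the closed convex set of all $\theta$ whose inner coordinates are at least $M$ and which satisfy $v\in[1,4]^{H_D}$.

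\subsection{Covariance estimates}

We call a function on $Q$ \emph{decreasing} if it is non-increasing in each variable. By Harris' inequality \cite{Harris}, two continuous decreasing functions on $Q$ have non-negative covariance.

\begin{lemma}\label{lem:cov}
Let $\varepsilon>0$, $\kappa=2^{-pD}a$, and $\Gamma_j=\Cov(F,v_j\psi(y_j))$. Then for all sufficiently large $M$, all $\theta\in U_M$, all inner coordinates $u$, and all $j\in\{1,\dots,H_D\}$
\begin{enumerate}[(i)]
\item it holds on $Q$ that $0<\psi(y_j)\le F\le\varepsilon$ and $0\le-\partial_uF\le\varepsilon$,
\item it holds that $\Gamma_j\ge0$ and $\sum_i\Gamma_i=\Var F>0$,
\item it holds that $\Cov(F,-\partial_uF)\ge-\Var F$, and
\item it holds that $\Cov(F,-\partial_uF)\ge\kappa\mu^{pD-1}\Gamma_j$ whenever $u\in S_j$ and $\mu>0$ is a lower bound for all coordinates in $S_j$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:cov}]
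Let $M\ge\max\{16,8D/a\}$ be so large that \eqref{eq:psi} holds on $[M,\infty)$ and that $\sigma(z)\ge z/2$, $\frac12\le\sigma'(z)\le2$, $\abs{\sigma''(z)}\le1$ for $z\ge M$. On $U_M\times Q$ all pre-activations are at least $M$, and their derivatives with respect to $x_1,\dots,x_d$ and to the inner coordinates are non-negative. The chain rule gives for all $\ell<D$ and all $i,j,k$ that
\begin{equation}\label{eq:slopes}
\partial_{x_k}y_j\ge M\qquad\text{and}\qquad\partial_{x_k}y_j\ge\tfrac M2\,\partial_{x_k}z^\ell_i.
\end{equation}

In the layer $\ell$ to which $u$ belongs we have $u\,\partial_uz^\ell_i\le z^\ell_i$. Since $z\sigma'(z)\le4\sigma(z)$ for $z\ge M$, it follows that $\partial_uy_j\le u\,\partial_uy_j\le4^Dy_j$. By \eqref{eq:psi} and $y_j\ge M$, item (i) holds for large $M$.

The functions $\psi(y_j)$ are decreasing, so $\Gamma_j\ge0$. By \eqref{eq:psi} and \eqref{eq:slopes} we have $-\partial_{x_1}F\ge aMF$. With $e_1=(1,0,\dots,0)$ this gives $F(x+e_1/2)\le F(x)/2$ on $Q'=\{x\in Q\colon x_1\le\frac12\}$. Therefore
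\begin{equation}\label{eq:var}
(\Var F)^{1/2}\ge\E\abs{F-\E F}\ge\int_{Q'}\bigl(F(x)-F(x+e_1/2)\bigr)\dd x\ge\frac12\int_{Q'}F\dd x\ge\frac14\E F>0.
\end{equation}
This proves item (ii).

Next let $u=W^1_{ik}$. We have $\partial_uF=x_k\partial_{b^1_i}F$ and $\partial_{x_k}F=\sum_lW^1_{lk}\partial_{b^1_l}F$, and all terms of this sum are non-positive. Thus $0\le-\partial_uF\le-M^{-1}x_k\partial_{x_k}F$. Integration by parts gives $\E[-x_k\partial_{x_k}F]\le\E F$. By \eqref{eq:var} we obtain
\[
\Cov(F,-\partial_uF)\ge-\E F\cdot\E[-\partial_uF]\ge-M^{-1}(\E F)^2\ge-\Var F,
\]
which is item (iii) for the entries of $W^1$.

Now let $u$ be any other inner coordinate. Then $\partial_uy_j$ is a sum of terms each of which is a non-negative constant times at most $D$ factors of the form $\sigma(z^\ell_i)$ or $\sigma'(z^\ell_i)$ with $\ell<D$. The logarithmic derivative of such a factor with respect to $x_k$ is at most $2\partial_{x_k}z^\ell_i$ in absolute value. Hence \eqref{eq:slopes} gives
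\[
\abs{\partial_{x_k}\partial_uy_j}\le\tfrac{4D}M\,\partial_{x_k}y_j\,\partial_uy_j\le\tfrac a2\,\partial_{x_k}y_j\,\partial_uy_j.
\]
By \eqref{eq:psi}, the function $h_j=-\partial_u[\psi(y_j)]=\abs{\psi'(y_j)}\partial_uy_j$ therefore satisfies
\begin{equation}\label{eq:mono}
\begin{split}
-\partial_{x_k}h_j&=\psi''(y_j)\,\partial_{x_k}y_j\,\partial_uy_j-\abs{\psi'(y_j)}\,\partial_{x_k}\partial_uy_j\\
&\ge\tfrac a2\,y_j^{p-1}\,\partial_uy_j\cdot\bigl(-\partial_{x_k}[\psi(y_j)]\bigr)\ge0.
\end{split}
\end{equation}
So $-\partial_uF=\sum_iv_ih_i$ is decreasing, and $\Cov(F,-\partial_uF)\ge0$. This completes the proof of item (iii).

In the situation of item (iv), following the path $S_j$ gives $y_j\ge\mu(\mu/2)^{D-1}$ and $\partial_uy_j\ge(\mu/2)^{D-1}$. Thus $\frac a2y_j^{p-1}\partial_uy_j\ge\kappa\mu^{pD-1}$. By \eqref{eq:mono}, the function $-\partial_uF-\kappa\mu^{pD-1}v_j\psi(y_j)$ is still decreasing, and Harris' inequality gives item (iv).
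\end{proof}

\subsection{Divergence of the parameters}

The assumption $pD>2$ enters only through the finiteness of $\int_1^\infty\mu^{1-pD}\dd\mu$.

\begin{theorem}\label{thm:div}
Assume Setting~\ref{set:main}, let $p\in[1,\infty)$ satisfy $pD>2$, and assume that $\sigma$ is a smooth rectifier with tail exponent at least $p$. Then there exists a non-empty open set $\mathcal U\subseteq\R^\fd$ such that every GD process with learning rate $\gamma\in(0,\frac12]$ and $\Theta_0\in\mathcal U$ satisfies $\sum_{n=0}^\infty\cL(\Theta_n)<\infty$ and $\lim_{n\to\infty}\norm{\Theta_n}=\infty$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:div}]
Let $\varepsilon=(12+8\fd)^{-1}$, let $M\ge2$ be so large that Lemma~\ref{lem:cov} applies and
\begin{equation}\label{eq:M}
H_D\,\kappa^{-1}\int_{M-1}^\infty\mu^{1-pD}\dd\mu\le\tfrac14,
\end{equation}
and let $\mathcal U$ be the set of all $\theta$ whose inner coordinates exceed $M+1$ and which satisfy $v\in(2,3)^{H_D}$ and $\abs{c-\alpha}<\varepsilon$. Consider a GD process as in the statement. We write $F_k$, $m_k$, $c_k$, $u_k$, $v_{j,k}$, $\Gamma_{j,k}$ for the values at $\Theta_k$, and we let $\delta_k=2\gamma(\Var F_k+\abs{m_k})$. We prove by induction on $n\in\N_0$ that
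\begin{equation}\label{eq:ind}
\Theta_0,\dots,\Theta_n\in U_M\qquad\text{and}\qquad\textstyle\sum_{k<n}\delta_k\le\frac12.
\end{equation}
The case $n=0$ is clear. Assume \eqref{eq:ind} for some $n$.

We first show that $\Theta_{n+1}\in U_M$. By \eqref{eq:grad} we have $c_{k+1}-\alpha=(1-2\gamma)(c_k-\alpha)-2\gamma\E F_k$. Hence $\abs{c_k-\alpha}\le\varepsilon$ and $\abs{m_k}\le2\varepsilon$ for $k\le n$. In particular $\delta_n\le3\varepsilon$ and $\sum_{k\le n}\delta_k\le1$. Moreover, \eqref{eq:grad} and items (i)--(iii) of Lemma~\ref{lem:cov} give for all $k\le n$, all inner coordinates $u$, and all $j$ that
\begin{equation}\label{eq:steps}
u_{k+1}-u_k\ge-\delta_k\qquad\text{and}\qquad\abs{v_{j,k+1}-v_{j,k}}\le\delta_k.
\end{equation}
Summing over $k\le n$ yields $\Theta_{n+1}\in U_M$.

Next we estimate the means. Let $\Delta_k=\E F_{k+1}-\E F_k$. The mean value theorem on the convex set $U_M$, item (i) of Lemma~\ref{lem:cov}, and \eqref{eq:steps} give $\Delta_k\le\fd\varepsilon\delta_k$ for $k\le n$. Since $\sum_{k\le n}\Delta_k\ge-\E F_0\ge-\varepsilon$, it follows that $\sum_{k\le n}\abs{\Delta_k}\le(1+2\fd)\varepsilon$. From $m_{k+1}=(1-2\gamma)m_k+\Delta_k$ we obtain
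\begin{equation}\label{eq:means}
2\gamma\sum_{k\le n}\abs{m_k}\le\abs{m_0}+\sum_{k\le n}\abs{\Delta_k}\le(3+2\fd)\varepsilon=\tfrac14.
\end{equation}

Finally we estimate the variances. Fix $j$, and let $\mu_0=M$ and $\mu_{k+1}=\mu_k+2\gamma\kappa\mu_k^{pD-1}\Gamma_{j,k}$ for $k\le n$. We claim that for all $k\le n$ and $u\in S_j$ it holds that
\[
u_k\ge\mu_k+1-2\gamma\textstyle\sum_{l<k}\abs{m_l}\ge\mu_k.
\]
The second inequality follows from \eqref{eq:means}. The first holds for $k=0$. If it holds for $k$, then item (iv) of Lemma~\ref{lem:cov} applies with $\mu=\mu_k$, and \eqref{eq:grad} gives $u_{k+1}-u_k\ge\mu_{k+1}-\mu_k-2\gamma\abs{m_k}$. This proves the claim. Items (i), (ii), and (iv) of Lemma~\ref{lem:cov} now also show that $0\le\mu_{k+1}-\mu_k\le\varepsilon^2\le1$. Consequently
\[
2\gamma\kappa\sum_{k\le n}\Gamma_{j,k}=\sum_{k\le n}(\mu_{k+1}-\mu_k)\mu_k^{1-pD}\le\int_M^\infty(\mu-1)^{1-pD}\dd\mu.
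\]
Summing over $j$ and using \eqref{eq:M} gives $2\gamma\sum_{k\le n}\Var F_k\le\frac14$. Together with \eqref{eq:means} this proves \eqref{eq:ind} for $n+1$.

Since $\cL(\Theta_k)=m_k^2+\Var F_k\le\delta_k/(2\gamma)$, the risks are summable. On the other hand, $\cL\ge\Var F>0$ on the closed set $U_M$, so $\cL$ has a positive lower bound on every bounded subset of $U_M$. As the process stays in $U_M$, it follows that $\norm{\Theta_n}\to\infty$.
\end{proof}

\begin{cor}\label{cor:gfdiv}
With the set $\mathcal U$ constructed in the proof of Theorem~\ref{thm:div}, every GF process with $\Theta_0\in\mathcal U$ satisfies $\lim_{t\to\infty}\norm{\Theta_t}=\infty$.
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:gfdiv}]
By \eqref{eq:ind} and the convergence of Euler's method, the process stays in the closed set $U_M$, on which $\cL>0$. By item (iii) of Lemma~\ref{lem:lyap} its risk tends to zero.
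\end{proof}

\section{A priori estimates for general activation functions}\label{sec:apriori}

In view of Section~\ref{sec:div} one may ask which parameters can diverge at all. We close with a Lyapunov function which controls the weights of the first layer as well as the output layer, for every activation function. In place of the homogeneity of the rectifier it uses dilations of the input, as in the classical identities of Rellich and Pohozaev. For ANNs with one hidden layer it shows that only the hidden biases can be unbounded along GF.

\begin{prop}\label{prop:apriori}
Assume Setting~\ref{set:main}, let $\mathcal W(\theta)=\sum_{i,k}(W^1_{ik})^2+\frac d2V(\theta)$, and let $\Theta$ be a GF process. Then it holds for all $t\ge0$ that
\[
\frac{\mathrm d}{\mathrm dt}\mathcal W(\Theta_t)=-2\sum_{k=1}^d\int_{\{x\in Q\colon x_k=1\}}f_{\Theta_t}^2\dd S\le0,
\]
where $S$ is the surface measure.
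\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:apriori}]
The function $f_\theta(x)$ depends on $W^1$ and $x$ only through $W^1x$. Hence $\sum_{i,k}W^1_{ik}\partial_{W^1_{ik}}f_\theta(x)=\langle x,\nabla f_\theta(x)\rangle$. The divergence theorem gives
\[
2\sum_{i,k}W^1_{ik}\,\partial_{W^1_{ik}}\cL(\theta)=2\int_Q\langle x,\nabla(f_\theta^2)(x)\rangle\dd x=2\sum_{k=1}^d\int_{\{x\in Q\colon x_k=1\}}f_\theta^2\dd S-2d\,\cL(\theta).
\]
Adding $\frac d2\langle\nabla V(\theta),\nabla\cL(\theta)\rangle=2d\,\cL(\theta)$ proves the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMA}
{\sc Absil, P.-A., Mahony, R., and Andrews, B.}
Convergence of the iterates of descent methods for analytic cost functions.
{\em SIAM J. Optim. 16} (2005), 531--547.

\bibitem{CJRR}
{\sc Cheridito, P., Jentzen, A., Riekert, A., and Rossmannek, F.}
A proof of convergence for gradient descent in the training of artificial neural networks for constant target functions.
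{\em arXiv:2102.09924} (2021).

\bibitem{DK}
{\sc Dereich, S., and Kassing, S.}
Convergence of stochastic gradient descent schemes for \L ojasiewicz-landscapes.
{\em arXiv:2102.09385} (2021).

\bibitem{vdDM}
{\sc van den Dries, L., and Miller, C.}
Geometric categories and o-minimal structures.
{\em Duke Math. J. 84} (1996), 497--540.

\bibitem{vdDS}
{\sc van den Dries, L., and Speissegger, P.}
O-minimal preparation theorems.
In {\em Model Theory and Applications}, Quad. Mat. 11 (2002), 87--116.

\bibitem{FN}
{\sc Fefferman, C., and Narasimhan, R.}
A local Bernstein inequality on real algebraic varieties.
{\em Math. Z. 223} (1996), 673--692.

\bibitem{GJL}
{\sc Gallon, D., Jentzen, A., and Lindner, F.}
Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks.
{\em arXiv:2211.15641} (2022).

\bibitem{Harris}
{\sc Harris, T.~E.}
A lower bound for the critical probability in a certain percolation process.
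{\em Proc. Cambridge Philos. Soc. 56} (1960), 13--20.

\bibitem{HG}
{\sc Hendrycks, D., and Gimpel, K.}
Gaussian error linear units (GELUs).
{\em arXiv:1606.08415} (2016).

\bibitem{Hironaka}
{\sc Hironaka, H.}
Subanalytic sets.
In {\em Number Theory, Algebraic Geometry and Commutative Algebra}, Kinokuniya, Tokyo (1973), 453--493.

\bibitem{HJPRS}
{\sc Hutzenthaler, M., Jentzen, A., Pohl, K., Riekert, A., and Scarpa, L.}
Convergence proof for stochastic gradient descent in the training of deep neural networks with ReLU activation for constant target functions.
{\em arXiv:2112.07369} (2021).

\bibitem{JR}
{\sc Jentzen, A., and Riekert, A.}
A proof of convergence for stochastic gradient descent in the training of artificial neural networks with ReLU activation for constant target functions.
{\em arXiv:2104.00277} (2021).

\bibitem{Josz}
{\sc Josz, C.}
Global convergence of the gradient method for functions definable in o-minimal structures.
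{\em arXiv:2303.03534} (2023).

\bibitem{JoszLi}
{\sc Josz, C., and Li, X.}
Certifying the absence of spurious local minima at infinity.
{\em arXiv:2303.03536} (2023).

\bibitem{KGDJ}
{\sc Kranz, J., Gallon, D., Dereich, S., and Jentzen, A.}
SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures.
{\em arXiv:2505.09572} (2025).

\bibitem{Kurdyka}
{\sc Kurdyka, K.}
On gradients of functions definable in o-minimal structures.
{\em Ann. Inst. Fourier 48} (1998), 769--783.

\bibitem{LR}
{\sc Lion, J.-M., and Rolin, J.-P.}
Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles.
{\em Ann. Inst. Fourier 47} (1997), 859--884.

\bibitem{Loi}
{\sc Loi, T.~L.}
On the global \L ojasiewicz inequalities for the class of analytic logarithmic-exponential functions.
{\em Ann. Inst. Fourier 45} (1995), 951--971.

\bibitem{Loj}
{\sc \L ojasiewicz, S.}
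Sur les trajectoires du gradient d'une fonction analytique.
In {\em Seminari di Geometria 1982--1983}, Univ. Stud. Bologna (1984), 115--117.

\bibitem{Speissegger}
{\sc Speissegger, P.}
The Pfaffian closure of an o-minimal structure.
{\em J. Reine Angew. Math. 508} (1999), 189--211.

\bibitem{Tougeron}
{\sc Tougeron, J.-C.}
In\'egalit\'es de \L ojasiewicz globales.
{\em Ann. Inst. Fourier 41} (1991), 841--865.

\end{thebibliography}
\end{document}
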